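\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\tsep}{t_{\mathrm{sep}}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{$k$-Contraction in Networks:\\ A Spectral Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a graph-theoretic sufficient condition for $k$-contraction in a network of nonlinear sub-systems. Bounds on the volume contraction rates of the sub-systems and on the singular values of the couplings are arranged in a layered graph. The condition uses only the $k$ largest eigenvalues of the symmetrized graph. If the layers are undirected, or more generally normal, it determines up to a factor of~$22$ the worst-case margin by which the small-gain condition can be violated without losing $k$-contraction. The factor does not depend on~$k$, on the number of sub-systems, or on their dimensions. For $k=2$, or for scalar sub-systems, it improves to the optimal value~$2$. For strongly connected directed graphs, with the worst case taken over time-varying networks, we determine the margin for $2$-contraction up to a logarithmic factor, in terms of the mixing time of the first layer and the gap between the first two layers. We apply the results to generalized Lurie systems, networks on expanders, and a biochemical circuit.
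\end{abstract}

\section{Introduction}

Contraction theory~\cite{LS} is well suited to large networks because it has a comparison principle. Place the contraction rates of the sub-systems on the diagonal of a matrix, and the norms of the couplings off the diagonal. If this Metzler matrix is Hurwitz, then the network is contracting~\cite{Strom,RBS}. This small-gain condition depends only on a weighted graph. It cannot be improved, as the comparison matrix itself defines a network obeying the bounds.

A multi-stable network must violate the small-gain condition, but it may still be $k$-contracting for some $k>1$, meaning that its flow shrinks $k$-dimensional volumes~\cite{Muld,WKM}. For time-invariant systems, $2$-contraction already forces bounded solutions to converge to equilibria~\cite{LM}. Sufficient conditions are known for $k$-contraction of series connections~\cite{series} and of Lurie systems~\cite{OOM}, and for $2$-contraction of the feedback connection of two systems~\cite{AMIT,OBM}. Ref.~\cite{Dalin} gives a test that avoids compound matrices. Ofir, Slotine and Margaliot~\cite{OSM} treated generalized Lurie systems~(GLSs), obtained a condition for networked systems in terms of singular values of the weight matrices, and asked for a graph-theoretic approach to $k$-contraction.

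The obstacle is that the comparison principle is false for $k>1$. In a directed ring of $N$ scalar nodes with unit gains, the two largest real parts of the eigenvalues sum to $1+\cos(2\pi/N)$. Reversing the sign of one edge raises this sum to $2\cos(\pi/N)$. Thus, the worst network is not the cooperative one. When the nodes are vector-valued, one must also account for all the relative orientations of their slow directions and their couplings.

Here, we show that the comparison principle holds for every~$k$ up to a universal constant. We replace the gain graph by a stack of graphs, whose $a$th layer records the $a$th rate of each sub-system and the $a$th singular value of each coupling. Let $\alpha$ be the spectral abscissa of the first layer, so that the small-gain condition reads $\alpha<0$. The networks obeying the bounds are uniformly $k$-contracting iff $\alpha<\varepsilon_k$, for a number $\varepsilon_k\geq0$ that we call the \emph{$k$-contraction margin}. Let $\nu_1\geq\nu_2\geq\dots$ be the eigenvalues of all the symmetrized layers. For normal layers, Thm.~\ref{thm:main} gives
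\[
\frac1{22k}\sum_{i=1}^k(\nu_1-\nu_i)\ \leq\ \varepsilon_k\ \leq\ \frac1k\sum_{i=1}^k(\nu_1-\nu_i).
\]
After a diagonal scaling the lower bound, which is the sufficient condition, holds for every strongly connected graph. It allows state-dependent metrics. For general strongly connected graphs, Thm.~\ref{thm:dir} determines $\varepsilon_2$ up to a logarithmic factor, with the spectral gap replaced by an inverse mixing time.

The closest results that we know of outside control theory concern Laplacians on vector bundles of constant rank. Hess, Schrader and Uhlenbrock~\cite{HSU} compared their heat traces with that of the scalar Laplacian. Gallot and Meyer~\cite{GM} and Bordoni~\cite{Bordoni} compared higher eigenvalues and their sums, with losses that depend on the rank. In Thm.~\ref{thm:main} every node has its own dimension and rates, every edge has its own singular values, the same~$k$ appears on both sides, and the constant is absolute. The main new tool is Lemma~\ref{lem:embed}, which distributes a positive semi-definite matrix among the layers in a stable way, even when its eigenvalues collide.

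For a matrix $A$, $\sigma_1(A)\geq\sigma_2(A)\geq\dots$ are its singular values, extended by zeros, and $\|A\|_{(r)}:=\sum_{a\leq r}\sigma_a(A)$. The spectral [Frobenius] norm is $\|A\|_2$ [$\|A\|_F$]. For square $A$, let $\sym A:=(A+A^\T)/2$. The eigenvalues of a symmetric matrix are $\lambda_1\geq\lambda_2\geq\dots$. The semi-definite order is~$\preceq$, whereas $\leq$ between matrices is entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative. We write $[1,k]:=\{1,\dots,k\}$.

\section{Preliminaries}

\subsection{Compound matrices}
Let $A\in\R^{n\times n}$ and $k\in[1,n]$. The multiplicative compound $A^{(k)}$ is the matrix of $k$-minors of~$A$, and the additive compound is $A^{[k]}:=\frac{d}{dt}(e^{At})^{(k)}|_{t=0}$. The eigenvalues of $A^{(k)}$ [$A^{[k]}$] are the products [sums] of $k$ eigenvalues of~$A$. If $\mu_2$ denotes the $L_2$ matrix measure, then
\[
\|A^{(k)}\|_2=\prod_{i=1}^k\sigma_i(A),\qquad
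\mu_2(A^{[k]})=\sum_{i=1}^k\lambda_i(\sym A).
\]
The solution of $\dot X=A(t)X$, $X(0)=I_n$, satisfies~\cite{Muld}
\be\label{eq:coppel}
\|X^{(k)}(T)\|_2\leq\exp\int_0^T\mu_2(A^{[k]}(t))\,dt.
\ee
Ky Fan's maximum principle (see, e.g.,~\cite{Bhatia}) gives
\begin{align}
\mu_2(A^{[k]})&=\max\{\tr(F^\T AF): F^\T F=I_k\}\nonumber\\
&=\max\{\tr(AG): 0\preceq G\preceq I_n,\ \tr G=k\}.\label{eq:fan}
\end{align}

\subsection{$k$-contraction w.r.t. a Riemannian metric}
Consider a forward complete $C^1$ system
\be\label{eq:sys}
\dot x=f(t,x),\qquad x\in\R^n.
\ee
Let $\Theta:\R^n\to\R^{n\times n}$ be $C^1$, with $\Theta$ and $\Theta^{-1}$ bounded, and let $\dot\Theta$ be its derivative along~$f$. The Riemannian Jacobian is
\[
\tilde J:=\dot\Theta\Theta^{-1}+\Theta\frac{\partial f}{\partial x}\Theta^{-1}.
\]
If $\delta x$ solves the variational equation, then $z=\Theta\,\delta x$ solves $\dot z=\tilde Jz$. The system is $k$-contracting if the $k$-multiplicative compound of the transition matrix of this equation decays exponentially, uniformly over all solutions. By~\eqref{eq:coppel}, it suffices that $\mu_2(\tilde J^{[k]})\leq-\eta<0$ for all $t,x$. If this holds with $k=2$ and $f$ is time-invariant, then each bounded solution tends to an equilibrium~\cite{LM,OSM}.

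\subsection{Inequalities for singular values}
We use three standard facts. See~\cite[Thm.~3.3.14]{HJ} for the first and~\cite{Bhatia} for the second. The third is summation by parts.

\begin{Lemma}\label{lem:std}
\begin{enumerate}
\item[(i)] For $r\geq1$ and $s>0$, $\sum_{a\leq r}\sigma_a^s(AB)\leq\sum_{a\leq r}\sigma_a^s(A)\sigma_a^s(B)$.
\item[(ii)] $\tr(AB)\leq\sum_a\sigma_a(A)\sigma_a(B)$. If $A,B$ are symmetric, then $\tr(AB)\leq\sum_a\lambda_a(A)\lambda_a(B)$.
\item[(iii)] Let $\sum_{a\leq r}x_a\leq\sum_{a\leq r}y_a$ for all $r\in[1,p]$, and $c_1\geq\dots\geq c_p$. If $c_p\geq0$, or if equality holds for $r=p$, then $\sum_{a\leq p}c_ax_a\leq\sum_{a\leq p}c_ay_a$.
\end{enumerate}
\end{Lemma}

\section{Layered gain graphs}\label{sec:layers}

Suppose that~\eqref{eq:sys} consists of $N$ sub-systems with dimensions $n_1,\dots,n_N$, and partition $n\times n$ matrices into blocks $A_{ij}\in\R^{n_i\times n_j}$. Let $n_{ij}:=\min\{n_i,n_j\}$, $\bar n:=\max_in_i$, and $\mathcal V_a:=\{i:n_i\geq a\}$.

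A \emph{layered gain graph} is a list of Metzler matrices
\[
M_a=(m^a_{ij})_{i,j\in\mathcal V_a},\qquad a\in[1,\bar n],
\]
such that $m^1_{ij}\geq m^2_{ij}\geq\dots\geq m_{ij}^{n_{ij}}$ for all $i,j$. Let $\J$ be the set of matrices $A\in\R^{n\times n}$ such that, for all $i,j$ and $r\in[1,n_{ij}]$,
\begin{align}
\mu_2(A_{ii}^{[r]})&\leq m^1_{ii}+\dots+m^r_{ii},\label{eq:node}\\
\|A_{ij}\|_{(r)}&\leq m^1_{ij}+\dots+m^r_{ij},\qquad i\neq j.\label{eq:edge}
\end{align}
The network~\eqref{eq:sys} is \emph{admissible} if $\tilde J(t,x)\in\J$ for all $t,x$. Condition~\eqref{eq:node} bounds the growth rate of $r$-volumes in sub-system~$i$. Condition~\eqref{eq:edge} bounds the strength of a coupling, and can reflect its rank. The first layer is the usual comparison matrix.

Let $M:=\diag(M_1,\dots,M_{\bar n})\in\R^{n\times n}$. We identify node~$i$ of layer~$a$ with coordinate~$a$ of sub-system~$i$. Then $M\in\J$. The matrix $M$ stays in $\J$ if we decrease diagonal entries, replace off-diagonal entries by numbers of no larger modulus, and add skew-symmetric matrices to the diagonal blocks.

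The worst-case growth rate of $k$-volumes is
\[
\Lambda_k:=\limsup_{T\to\infty}\frac1T\sup_{A(\cdot)}\ln\|X^{(k)}(T)\|_2,
\]
where $\dot X=A(t)X$, $X(0)=I_n$, and $A(\cdot)$ ranges over the piecewise continuous functions with values in~$\J$. The classical comparison principle says that $\Lambda_1=\alpha$, the spectral abscissa of~$M_1$ (this also follows from Lemma~\ref{lem:prop} below). Define the \emph{$k$-contraction margin} by
\[
\varepsilon_k:=\alpha-\Lambda_k/k\ \geq0.
\]
The admissible networks are $k$-contracting with a common rate iff $\alpha<\varepsilon_k$.

Two operations leave $\varepsilon_k$ unchanged. The first is adding $cI$ to every layer, which adds $c$ to both $\alpha$ and $\Lambda_k/k$. Thus, $\varepsilon_k$ is the amount of dissipation that can be removed from every node, starting at the small-gain threshold, before $k$-contraction can fail. The second is the scaling $m^a_{ij}\mapsto w_im^a_{ij}/w_j$ with $w_i>0$, which is a change of coordinates.

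Suppose that $M_1$ is irreducible, with left and right Perron vectors $\ell$ and $\rho$. After scaling with $w_i=\sqrt{\ell_i/\rho_i}$, there is a positive unit vector $\xi$ such that
\be\label{eq:bal}
M_1\xi=M_1^\T\xi=\alpha\xi.
\ee
We then call the graph \emph{balanced}.

\section{Main results}

\subsection{The comparison principle}
Let $\nu_1\geq\dots\geq\nu_n$ be the eigenvalues of $\sym M$, and let
\[
\gamma_k:=\frac1k\sum_{i=1}^k(\nu_1-\nu_i).
\]
By monotonicity of the Perron root, $\nu_1=\lambda_1(\sym M_1)$. Hence, $\nu_1=\alpha$ if $M_1$ is normal or the graph is balanced.

\begin{Theorem}\label{thm:main}
Fix a layered gain graph and $k\in[1,n]$. Let $C:=2$ if $k=2$ or if all the layers are equal (in particular, if the sub-systems are scalar), and $C:=22$ otherwise. Then
\be\label{eq:main}
\mu_2(A^{[k]})\leq k\,(\nu_1-\gamma_k/C)\quad\text{for all }A\in\J.
\ee
In particular, if $\nu_1<\gamma_k/C$ then every admissible network is $k$-contracting. If every $M_a$ is normal, then
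\be\label{eq:two}
\gamma_k/C\leq\varepsilon_k\leq\gamma_k.
\ee
The lower bound in~\eqref{eq:two} also holds for every balanced graph.
\end{Theorem}

The proof turns a $k$-frame that grows quickly under $A$ into a test matrix $G$ for $M$ in~\eqref{eq:fan}. The part of the frame at one node is described by a $k\times k$ matrix $R\succeq0$. One would like to send the $a$th eigendirection of $R$ to layer~$a$, but eigendirections are discontinuous in~$R$. We therefore let eigenvalues of comparable size share their layers.

\begin{Lemma}\label{lem:embed}
Fix $k$. Let $C:=2$ if $k=2$, and $C:=22$ otherwise. There exist an $L_2$ space $\mathcal H$ of $\R^{k\times k}$-valued functions, with the Frobenius inner product on the values, and maps $Y_1,Y_2,\dots$ from the positive semi-definite $k\times k$ matrices to~$\mathcal H$, such that:
\begin{enumerate}
\item[(a)] $Y_a(R)=RZ_a(R)$ with $\|Z_a(R)\|_{\mathcal H}\leq1$, and $Y_a(R)=0$ for $a>\operatorname{rank}R$;
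\item[(b)] $\sum_a\|Y_a(R)\|_{\mathcal H}^2=\|R\|_F^2$;
\item[(c)] for all $R,Q\succeq0$ and $r\geq1$,
\begin{align*}
\|RQ\|_{(r)}\leq{}&(1-C^{-1})\|R\|_F\|Q\|_F\\
&+C^{-1}\sum_{a\leq r}\langle Y_a(R),Y_a(Q)\rangle.
\end{align*}
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
We define the maps for $\|R\|_F=1$, and extend them by $Y_a(cR):=cY_a(R)$ for $c\geq0$. We set $Y_a:=0$ for $a>k$. Thus, we may assume that $\|R\|_F=\|Q\|_F=1$ and $r\leq k$. Let $s_a:=\lambda_a(R)$, $q_a:=\lambda_a(Q)$, and
\begin{align*}
b&:=\|RQ\|_{(r)}, & p&:=\tr(RQ),\\
h&:=\sum_{a\leq r}s_aq_a, & g&:=\sum_{a\leq r}\langle Y_a(R),Y_a(Q)\rangle.
\end{align*}
Then (c) reads $1-g\leq C(1-b)$.

\emph{Step 1: bounds on $b$.} We claim that
\be\label{eq:bph}
b\leq h\leq1,\qquad 2b\leq p+h.
\ee
The first two inequalities follow from Lemma~\ref{lem:std}(i) and Cauchy--Schwarz. By the singular value decomposition, $b=\tr(URQ)$ for some $U$ with $\|U\|_2\leq1$ and rank at most~$r$. Hence,
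\begin{align*}
b&=\tr\big((Q^{1/2}UR^{1/2})(R^{1/2}Q^{1/2})\big)\\
&\leq\|Q^{1/2}UR^{1/2}\|_F\,\sqrt p\ \leq\ \sqrt{hp},
\end{align*}
where the last step uses the rank bound and Lemma~\ref{lem:std}(i) with $s=2$. This proves~\eqref{eq:bph}.

\emph{Step 2: a cutoff function.} Let $\chi(y):=\sqrt{60}\,y^2(1-y)$ for $0\leq y\leq1$, and $\chi(y):=0$ for $y>1$. Direct integration gives
\[
\int_0^1\!\chi^2\frac{dy}y=1,\quad
\int_0^1\!((y\chi)')^2\frac{dy}y=7,\quad
\int_0^1\!(\chi')^2\frac{dy}y=15.
\]
In the rest of the proof, $\int$ denotes integration over $\tau>0$ w.r.t. $d\tau/\tau$. The derivatives of $s\chi(s/\tau)$ and $\tau\chi(s/\tau)$ w.r.t.~$s$ are $(y\chi)'$ and $\chi'$, evaluated at $y=s/\tau$. For every $s>0$, their $L_2(d\tau/\tau)$ norms are $\sqrt7$ and $\sqrt{15}$. By Minkowski's inequality, for all $s,q\geq0$,
\begin{align}
\int\big(s\chi(s/\tau)-q\chi(q/\tau)\big)^2&\leq7(s-q)^2,\label{eq:s7}\\
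\int\tau^2\big(\chi(s/\tau)-\chi(q/\tau)\big)^2&\leq15(s-q)^2.\label{eq:s15}
\end{align}

\emph{Step 3: the maps.} Let $\mathcal H:=L_2(d\tau/\tau;\R^{k\times k})$. For $\tau>0$, define $v\in\R^k$ by $v_a:=\chi(s_a/\tau)$. Let $u:=v/|v|_2$, with $u:=0$ if $v=0$. Put
\[
B:=R\,\chi(R/\tau),\quad Z_a:=u_a\,\chi(R/\tau),\quad Y_a:=u_aB.
\]
Since $\|\chi(R/\tau)\|_F=|v|_2$, we have $\|Z_a\|_F=\chi(s_a/\tau)$. Thus, $\|Z_a\|_{\mathcal H}=1$ if $s_a>0$, and $Z_a=0$ if $s_a=0$. This proves~(a). Also,
\[
\sum_a\|Y_a\|_{\mathcal H}^2=\int\|B\|_F^2=\sum_as_a^2\int\chi^2(s_a/\tau)=1,
\]
which is (b).

\emph{Step 4: proof of (c) with $C=22$.} Let $\hat v,\hat u,\hat B$ be the same objects for~$Q$. Then
\be\label{eq:split}
2-2g=\int\|B-\hat B\|_F^2+2\int\Big(1-\sum_{a\leq r}u_a\hat u_a\Big)\tr(B\hat B).
\ee
Let $e_a$ and $\hat e_c$ be orthonormal eigenvectors of $R$ and $Q$. For any function $\psi$,
\[
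\|\psi(R)-\psi(Q)\|_F^2=\sum_{a,c}(\psi(s_a)-\psi(q_c))^2(e_a^\T\hat e_c)^2.
\]
By~\eqref{eq:s7}, the first term in~\eqref{eq:split} is therefore at most $7\|R-Q\|_F^2=14(1-p)$.

Since $\chi(s/\tau)=0$ for $s>\tau$, we have $\|B\|_F\leq\tau|v|_2$, so $\tr(B\hat B)\leq\tau^2|v|_2|\hat v|_2$. The factor multiplying $\tr(B\hat B)$ in~\eqref{eq:split} is nonnegative. Hence, the second term is at most
\begin{align*}
&2\int\tau^2\Big(|v|_2|\hat v|_2-\sum_{a\leq r}v_a\hat v_a\Big)\\
&\quad\leq\int\tau^2\Big(\sum_{a\leq r}(v_a-\hat v_a)^2+\sum_{a>r}(v_a^2+\hat v_a^2)\Big)\\
&\quad\leq15\Big(\sum_{a\leq r}(s_a-q_a)^2+\sum_{a>r}(s_a^2+q_a^2)\Big)=30(1-h).
\end{align*}
Here we used~\eqref{eq:s15}, with one argument equal to zero when $a>r$. Combining the two bounds with~\eqref{eq:bph} gives
\[
1-g\leq7(2-p-h)+8(1-h)\leq22(1-b).
\]

\emph{Step 5: the case $k=2$.} Take instead $\mathcal H:=\R^{2\times2}$, $Z_1:=R$ and $Z_2:=\operatorname{adj}R$, both of norm one. Then $Y_1=R^2$ and $Y_2=\det(R)I_2$, so (a) holds. Property (b) is the identity $s_1^4+s_2^4+2s_1^2s_2^2=1$. Writing $\sigma_a$ for $\sigma_a(RQ)$,
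\[
\langle Y_1(R),Y_1(Q)\rangle=\sigma_1^2+\sigma_2^2,\quad
\langle Y_2(R),Y_2(Q)\rangle=2\sigma_1\sigma_2.
\]
Thus, $g\geq b^2\geq2b-1$ for $r=1,2$, which is (c) with $C=2$.
\end{IEEEproof}

Step~1 is a truncated form of the Araki--Yamagami inequality~\cite{AY}, and the identity in Step~5 is H\"ubner's formula for the fidelity of $2\times2$ density matrices~\cite{Hubner}. The cutoff is a continuous partition of unity over scales, as in Littlewood--Paley theory.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
Fix $A\in\J$ and $F\in\R^{n\times k}$ with $F^\T F=I_k$. Split $F$ into blocks $F_i\in\R^{n_i\times k}$, and let
\[
R_i:=(F_i^\T F_i)^{1/2},\qquad z_i:=\|R_i\|_F.
\]
Then $\sum_iR_i^2=I_k$, $|z|_2^2=k$, $\operatorname{rank}R_i\leq n_i$, and $F_i=U_iR_i$ with $\|U_i\|_2\leq1$.

We first show that, for all $i,j$,
\be\label{eq:block}
\tr(F_i^\T A_{ij}F_j)\leq\sum_{a\leq n_{ij}}m^a_{ij}\,\sigma_a(R_iR_j).
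\ee
For $i\neq j$, the left-hand side is $\tr(A_{ij}F_jF_i^\T)$, and $\sigma_a(F_jF_i^\T)\leq\sigma_a(R_iR_j)$. So~\eqref{eq:block} follows from Lemma~\ref{lem:std}(ii),(iii) and~\eqref{eq:edge}. For $i=j$, it is $\tr((\sym A_{ii})F_iF_i^\T)$, and $\lambda_a(F_iF_i^\T)=\sigma_a(R_i^2)$. The same argument applies with~\eqref{eq:node}.

Let $g^a_{ij}:=\langle Y_a(R_i),Y_a(R_j)\rangle$ and $\theta:=1/C$. By Lemma~\ref{lem:embed}(c),
\be\label{eq:partial}
\sum_{a\leq r}\sigma_a(R_iR_j)\leq(1-\theta)z_iz_j+\theta\sum_{a\leq r}g^a_{ij}.
\ee
If $i=j$ and $r=n_i$, then both sides equal $z_i^2$. If $i\neq j$, then $m^a_{ij}\geq0$. In both cases Lemma~\ref{lem:std}(iii) applies with $c_a=m^a_{ij}$, and~\eqref{eq:block} yields
\[
\tr(F_i^\T A_{ij}F_j)\leq(1-\theta)m^1_{ij}z_iz_j+\theta\sum_{a\leq n_{ij}}m^a_{ij}g^a_{ij}.
\]
Define the Gram matrices $G_a:=(g^a_{ij})_{i,j\in\mathcal V_a}$, and $G:=\diag(G_1,\dots,G_{\bar n})\succeq0$. Summing over $i,j$ gives
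\be\label{eq:sum}
\tr(F^\T AF)\leq(1-\theta)z^\T M_1z+\theta\tr(MG).
\ee
By Lemma~\ref{lem:embed}(a),(b), $\tr G=k$. The matrix $[R_1\ \cdots\ R_N]$ has spectral norm one, so for any real numbers $c_i$,
\[
\Big\|\sum_ic_iR_iZ_a(R_i)\Big\|_{\mathcal H}^2\leq\sum_ic_i^2\|Z_a(R_i)\|_{\mathcal H}^2\leq\sum_ic_i^2.
\]
This means that $G\preceq I_n$. By~\eqref{eq:fan}, the right-hand side of~\eqref{eq:sum} is at most
\[
(1-\theta)k\nu_1+\theta\sum_{i=1}^k\nu_i=k(\nu_1-\theta\gamma_k).
\]
Maximizing over $F$ proves~\eqref{eq:main} with the constants of Lemma~\ref{lem:embed}.

Suppose now that all the layers are equal, so that $n_i=\bar n$ for all~$i$. Then $m^a_{ij}$ does not depend on~$a$, and~\eqref{eq:partial} is needed only for $r=\bar n$. For $a\in[1,\bar n]$, take $Y_a(R):=R/\sqrt{\bar n}$ and $Z_a(R):=\Pi/\sqrt{\bar n}$, where $\Pi$ is the orthogonal projection on the range of~$R$. Again $\|Z_a(R_i)\|_F\leq1$ and $\tr G=k$. Also $\sum_ag^a_{ij}=\tr(R_iR_j)$, so the inequality $2b\leq p+1$ from~\eqref{eq:bph} gives~\eqref{eq:partial} with $\theta=1/2$. The rest of the argument is unchanged.

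If $\nu_1=\alpha$, then~\eqref{eq:coppel} and~\eqref{eq:main} give $\varepsilon_k\geq\gamma_k/C$. If the layers are normal, then the $\nu_i$ are the real parts of the eigenvalues of~$M$. The admissible network $\dot x=Mx$ then shows that $\Lambda_k\geq\sum_{i\leq k}\nu_i$, that is, $\varepsilon_k\leq\gamma_k$.
\end{IEEEproof}

\begin{Remark}\label{rem:sharp}
The constant $2$ is optimal. For the directed ring with unit gains, $\gamma_2=\sin^2(\pi/N)$. Reversing one sign gives the eigenvalues $e^{\pm\mathrm i\pi/N}$, so
\[
\varepsilon_2\leq1-\cos(\pi/N)=\frac{\gamma_2}{1+\cos(\pi/N)},
\]
and the denominator tends to~$2$. The upper bound in~\eqref{eq:two} is attained when $N=1$.
\end{Remark}

\begin{Remark}
The definition of $\varepsilon_k$ does not depend on a norm. Thus, for normal layers, no test that uses only the bounds~\eqref{eq:node} and~\eqref{eq:edge} can improve the margin in Thm.~\ref{thm:main} by more than the factor~$C$, whatever norm or metric it employs. Also,~\eqref{eq:main} is a pointwise inequality, so it can be used with layers that depend on $(t,x)$.
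\end{Remark}

\begin{Remark}
The order of contraction can be estimated by counting slow modes. Suppose that $\nu_1>0$, and let $\mathcal N(s):=\#\{i:\nu_1-\nu_i\leq s\}$. If $2\mathcal N(44\nu_1)\leq k\leq n$, then $\gamma_k>22\nu_1$, so every admissible network is $k$-contracting. If the layers are normal and $k\leq\mathcal N(\nu_1)$, then $\dot x=Mx$ is not $k$-contracting.
\end{Remark}

For undirected graphs, the gap $\nu_1-\nu_2$ also locates the onset of oscillations, up to a factor of four.

\begin{Corollary}\label{cor:osc}
Suppose that $n\geq2$, the layers are symmetric, and $M_1$ is irreducible. If $\alpha<(\nu_1-\nu_2)/4$, then every bounded solution of every time-invariant admissible network converges to an equilibrium. If $\alpha>\nu_1-\nu_2$, then some linear time-invariant admissible network has a non-constant periodic solution.
\end{Corollary}

\begin{IEEEproof}
The first claim is Thm.~\ref{thm:main} with $k=2$. In the second, $\nu_2>0$. Since $A-cI_n\in\J$ whenever $A\in\J$ and $c\geq0$, it suffices to find $A\in\J$ with a non-real eigenvalue in the open right half-plane.

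Suppose that $\bar n\geq2$ and $\lambda_1(M_2)>0$. In the first layer of~$M$, replace the part on $\mathcal V_2$ by $M_2$ and delete all other edges. At each node of $\mathcal V_2$, add $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ to the first two coordinates. The resulting matrix has the eigenvalues $\lambda_1(M_2)\pm\mathrm i$.

Otherwise $\lambda_2(M_1)>0$. A corresponding eigenvector is orthogonal to the Perron vector, so its positive and negative parts $z_\pm$ are both nonzero. As $M_1$ is Metzler, $z_\pm^\T M_1z_\pm\geq\lambda_2(M_1)|z_\pm|_2^2>0$. Hence, there are two disjoint connected sets of nodes whose principal submatrices have positive Perron roots. After extending one set along a shortest path to the other, they are joined by an edge $\{i,j\}$.

Delete all the edges of the first layer that do not lie within one of the two sets. Decrease the diagonal so that the two Perron roots have a common value $c>0$, and the diagonal entries outside the sets are nonpositive. Now put $\kappa$ at entry $(i,j)$ and $-\kappa$ at entry $(j,i)$. For small $\kappa>0$, the semisimple double eigenvalue~$c$ of this layer splits into $c\pm\mathrm i\kappa w_iw_j+o(\kappa)$, where $w_i,w_j>0$ are entries of the two unit Perron vectors.
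\end{IEEEproof}

\subsection{Directed graphs}
Symmetrizing a non-normal graph discards the direction of its edges. To retain it, we apply Thm.~\ref{thm:main} to transition matrices.

Let $N\geq2$, and let $M_1$ be irreducible. Without loss of generality, the graph is balanced. With $\xi$ as in~\eqref{eq:bal},
\[
P_{ij}(T):=e^{-\alpha T}(e^{TM_1})_{ij}\,\xi_j/\xi_i
\]
are the transition probabilities of a random walk on the first layer, with stationary distribution $\pi_i:=\xi_i^2$. Let $\pi_*:=\min_i\pi_i$. The mixing time of this walk in the sense of separation~\cite{AD} is
\[
\tsep:=\min\{T\geq0:P_{ij}(T)\geq\pi_j/2\text{ for all }i,j\}.
\]
It is positive and finite, and the defining inequalities persist for all $T\geq\tsep$. Let $\delta\geq0$ be the difference between the spectral abscissas of $M_1$ and $M_2$, with $\delta:=\infty$ if the sub-systems are scalar.

\begin{Theorem}\label{thm:dir}
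Suppose that $N\geq2$, $M_1$ is irreducible, and the graph is balanced. For $k\in[1,n]$, $T>0$, and $C$ as in Thm.~\ref{thm:main},
\be\label{eq:horizon}
\varepsilon_k\geq\frac1{CkT}\sum_{i=1}^k\big(1-e^{-\alpha T}\sigma_i(e^{TM})\big).
\ee
Furthermore, with $\beta:=\min\{1/\tsep,\ \delta/2\}$,
\be\label{eq:mix}
\beta/40\ \leq\ \varepsilon_2\ \leq\ 7\beta\ln(1/\pi_*).
\ee
\end{Theorem}

The proof uses the following result. Matrices indexed by $\mathcal V_a$, such as $e^{TM_a}$, are padded with zeros to size $N\times N$.

\begin{Lemma}\label{lem:prop}
Let $\dot X=A(t)X$, $X(0)=I_n$, with $A(\cdot)$ piecewise continuous and $A(t)\in\J$. Then, for all $T\geq0$, we have $e^{TM_1}\geq e^{TM_2}\geq\dots\geq0$ and
\[
\|X_{ij}(T)\|_{(r)}\leq\sum_{a\leq r}(e^{TM_a})_{ij}\quad\text{for all }i,j\text{ and }r\in[1,\bar n].
\]
\end{Lemma}

\begin{IEEEproof}
Say that $(E_a)$ dominates $X$ if $E_1\geq E_2\geq\dots\geq0$ and $\|X_{ij}\|_{(r)}\leq\sum_{a\leq r}(E_a)_{ij}$ for all $i,j,r$. If also $(\hat E_a)$ dominates $\hat X$, then Lemma~\ref{lem:std}(i) and two applications of Lemma~\ref{lem:std}(iii) give
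\[
\|(X\hat X)_{ij}\|_{(r)}\leq\sum_l\sum_{a\leq r}\sigma_a(X_{il})\sigma_a(\hat X_{lj})\leq\sum_{a\leq r}(E_a\hat E_a)_{ij}.
\]
So $(E_a\hat E_a)$ dominates $X\hat X$. For $a\leq n_i$, and uniformly in $0\leq t\leq T$,
\[
\sigma_a(I+hA_{ii}(t))=1+h\lambda_a(\sym A_{ii}(t))+O(h^2).
\]
Thus, for some constant $c$ and all small $h>0$, the matrices $(1+ch^2)(I+hM_a)$ dominate $I+hA(t)$. Multiply these relations along the Euler scheme, and let $h\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:dir}]
By shifting the layers, we may assume that $\alpha=0$. Then $\nu_1=0$, so $\sigma_1(e^{TM})=1$.

\emph{Step 1: proof of~\eqref{eq:horizon}.} Let $X:=X(T)$. By Lemma~\ref{lem:prop}, the matrix $\left[\begin{smallmatrix}0&X\\X^\T&0\end{smallmatrix}\right]$ satisfies~\eqref{eq:node} and~\eqref{eq:edge} for the graph on $2N$ nodes with layers $\left[\begin{smallmatrix}0&E_a\\E_a^\T&0\end{smallmatrix}\right]$, where $E_a:=e^{TM_a}$. Thm.~\ref{thm:main} gives
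\[
\sum_{i\leq k}\sigma_i(X)\leq k-\frac1C\sum_{i\leq k}\big(1-\sigma_i(e^{TM})\big).
\]
Also, $\ln\|X^{(k)}\|_2\leq\sum_{i\leq k}(\sigma_i(X)-1)$. Applying this on consecutive intervals of length~$T$ proves~\eqref{eq:horizon}.

\emph{Step 2: the lower bound in~\eqref{eq:mix}.} We may assume that $\beta>0$. Let $T:=1/\beta$. The matrix $E_1-\xi\xi^\T/2$ is nonnegative, and has $\xi$ as a left and right eigenvector with eigenvalue~$1/2$. Its spectral norm is therefore~$1/2$, so $\sigma_2(E_1)\leq1/2$.

If $\bar n\geq2$, let $H$ be the entrywise minimum of $E_2$ and $\xi\xi^\T/2$, and let $\kappa:=\xi^\T H\xi$. Since $E_2\leq E_1$, we have $E_2\leq(E_1-\xi\xi^\T/2)+H$. Thus,
\[
\sigma_1(E_2)\leq1/2+\|H\|_F\leq1/2+\sqrt{\kappa/2}.
\]
The entrywise minimum of $H$ and $H^\T$ is symmetric and nonnegative, and lies between $H+H^\T-\xi\xi^\T/2$ and $E_2$. Its Rayleigh quotient at $\xi$ is at most the Perron root of $E_2$, so
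\[
2\kappa-1/2\leq e^{-\delta T}\leq e^{-2}.
\]
This gives $\kappa/2<0.16$, and hence $\sigma_1(E_a)\leq0.9$ for every $a\geq2$. In all cases $\sigma_2(e^{TM})\leq0.9$, and~\eqref{eq:horizon} with $k=C=2$ gives $\varepsilon_2\geq\beta/40$.

\emph{Step 3: a principal minor that is not small.} Let $P:=P(\tsep)$. We claim that there is a set $\mathcal I$ of two or three nodes with
\be\label{eq:minor}
|\det P_{\mathcal I\mathcal I}|\geq\pi_*^{13}.
\ee
Let $K_{ij}:=P_{ij}/\pi_j\geq1/2$. By continuity, $K_{pq}=1/2$ for some $p,q$. Every row and column of $K$ has $\pi$-average one, so
\[
\sum_{i,j}\pi_i\pi_j\big(K_{pj}K_{iq}-2K_{pq}K_{ij}\big)=0.
\]
Fix $i,j$ with $K_{pj}K_{iq}\geq2K_{pq}K_{ij}$. Write
\[
\hat K_{lm}:=K_{lm}/\sqrt{K_{ll}K_{mm}}=\exp(\zeta_{lm}+w_{lm}),
\]
where $\zeta$ is symmetric with zero diagonal and $w$ is skew-symmetric.

If $|\zeta_{lm}|\geq0.005$ for some $l,m$, then the principal minor of $\hat K$ on $\{l,m\}$ has modulus $|1-e^{2\zeta_{lm}}|\geq1/101$. Otherwise, taking logarithms in the inequality for $i,j$ gives
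\[
(w_{pj}+w_{ji}+w_{ip})+(w_{pi}+w_{iq}+w_{qp})\geq\ln2-0.02>2/3.
\]
One of the two brackets exceeds $1/3$. Its three indices are distinct, as the bracket would otherwise vanish. The principal minor of $\hat K$ on these indices is at least
\[
1-3e^{0.01}+2e^{-0.015}\cosh(1/3)>1/101.
\]
In both cases $|\det P_{\mathcal I\mathcal I}|\geq(\pi_*/2)^3/101$. Since $\pi_*\leq1/2$, this proves~\eqref{eq:minor}.

\emph{Step 4: the upper bound in~\eqref{eq:mix}.} Let $\Pi$ be the projection on the coordinates of the sub-systems outside~$\mathcal I$. Consider the periodic admissible network that uses $A=M$ for time $\tsep$, and then $A=M-h^{-2}\Pi$ for time~$h$. As $h\to0$, its monodromy matrix tends to $(I_n-\Pi)e^{\tsep M}$, whose spectrum contains that of $P_{\mathcal I\mathcal I}$.

The eigenvalues of the substochastic matrix $P_{\mathcal I\mathcal I}$ have modulus at most one. By~\eqref{eq:minor}, the product of the two largest moduli is at least $\pi_*^{13}$. Continuity of eigenvalues gives $\Lambda_2\geq-13\ln(1/\pi_*)/\tsep$, so $\varepsilon_2\leq7\ln(1/\pi_*)/\tsep$. Finally, the network $\dot x=Mx$ shows that $\varepsilon_2\leq\delta/2$. Since $7\ln(1/\pi_*)>1$, the two bounds imply~\eqref{eq:mix}.
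\end{IEEEproof}

\begin{Remark}
Suppose that the sub-systems are scalar and all the row and column sums of $M_1$ are equal. Then $\pi_*=1/N$, and~\eqref{eq:mix} becomes
\[
\frac1{40\,\tsep}\leq\varepsilon_2\leq\frac{7\ln N}{\tsep}.
\]
Thus, up to a logarithmic factor, such a network can exceed the small-gain threshold by the rate at which its graph mixes.
\end{Remark}

\section{Applications}

\subsection{Large-scale generalized Lurie systems}
Consider a GLS made of $N$ nonlinear sub-systems with scalar inputs and outputs:
\[
\dot x^i=f_i(x^i,u_i),\quad y_i=g_i(x^i),\quad u_i=-\Phi_i(y),
\]
where $x^i\in\R^{n_i}$ and $\Phi_i$ does not depend on~$y_i$. Give each sub-system its own metric $\Theta_i(x^i)$. Then $\tilde J_{ii}$ is the open-loop Riemannian Jacobian of sub-system~$i$, and
\[
\tilde J_{ij}=-\Theta_i\frac{\partial f_i}{\partial u_i}\frac{\partial\Phi_i}{\partial y_j}\frac{\partial g_j}{\partial x^j}\Theta_j^{-1},\qquad i\neq j,
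\]
has rank at most one. Assuming that the suprema are finite, take $m^a_{ii}:=\sup\lambda_a(\sym\tilde J_{ii})$. For $i\neq j$, take $m^1_{ij}:=\sup\|\tilde J_{ij}\|_2$, and $m^a_{ij}:=0$ for $a\geq2$.

Only the first layer has edges, so the $\nu_i$ are the eigenvalues of $\sym M_1$ together with the numbers $m^a_{ii}$, $a\geq2$. One symmetric $N\times N$ eigenvalue problem therefore settles the test in Thm.~\ref{thm:main} for all~$k$. In particular, the GLS is $2$-contracting if
\[
3\lambda_1(\sym M_1)+\max\Big\{\lambda_2(\sym M_1),\ \max_{i\in\mathcal V_2}m^2_{ii}\Big\}<0.
\]

\subsection{Networked systems}
Consider a network of scalar nodes with nonlinear dissipation:
\[
\dot x_i=-d_i(x_i)+f_i(x)+v_i,\qquad i\in[1,N].
\]
Assume that $d_i'\geq b>0$ and $|\partial f_i/\partial x_j|\leq\Gamma_{ij}$, where $\Gamma$ is the adjacency matrix of a simple undirected $D$-regular graph. The Jacobian need not be symmetric, and the signs of its entries may depend on~$x$. Here $M=\Gamma-bI_N$, and Thm.~\ref{thm:main} gives $k$-contraction if
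\be\label{eq:exp}
b>\frac12\Big(D+\frac1k\sum_{i=1}^k\lambda_i(\Gamma)\Big).
\ee

With the same bounds and $W_1=W_2=I_N$, the test in~\cite[Thm.~2]{OSM} requires $b>D$ for every~$k$. Another option is to bound the $k$-additive compound of the Jacobian entrywise by a Metzler matrix. That matrix is symmetric, with average row sum $k\big(D\frac{N-k}{N-1}-b\big)$, so it can be Hurwitz only if $b>D\frac{N-k}{N-1}$. For fixed $k$ and $N\to\infty$, neither test improves on the small-gain condition.

In contrast, the margin in~\eqref{eq:exp} does not vanish on expanders. For example, if $D=10$ and $\lambda_2(\Gamma)\leq6$, as in a Ramanujan graph, then $b>8+2/k$ suffices for any~$N$.

\subsection{A biochemical control circuit}
Consider the circuit analyzed in~\cite{OSM}:
\begin{align*}
\dot x_1&=-d_1(x_1)+\phi(x_N),\\
\dot x_i&=-d_i(x_i)+x_{i-1},\qquad i=2,\dots,N.
\end{align*}
Assume that $N\geq3$, and that $d_i'\geq b>0$ and $|\phi'|\leq L$ on~$\R$, with $L>0$. Let $\kappa:=L^{1/N}$ and $\Theta:=\diag(\kappa,\kappa^2,\dots,\kappa^N)$. The gain graph is a directed ring with gains~$\kappa$, so $\nu_1=\kappa-b$ and $\gamma_2=\kappa\sin^2(\pi/N)$. By Thm.~\ref{thm:main}, all bounded solutions converge to equilibria if
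\be\label{eq:bio}
b>L^{1/N}\,\frac{1+\cos^2(\pi/N)}2.
\ee
The function $\phi$ need not be monotone. With the same bounds,~\cite[Corollary~1]{OSM} requires $b>\max\{1,L\}$.

The linear circuit with $d_i(s)=bs$ and $\phi(s)=-Ls$ oscillates at $b=L^{1/N}\cos(\pi/N)$, the threshold of the secant criterion~\cite{AS}. The ratio between the threshold in~\eqref{eq:bio} and this value is $1+O(N^{-4})$. For instance, if $N=6$ and $b=1$, then the small-gain condition allows $L<1$, condition~\eqref{eq:bio} allows $L<(8/7)^6\approx2.23$, and oscillations occur at $L=(4/3)^3\approx2.37$.

\section{Conclusion}
Whether all the networks with given gain bounds are contracting is decided by the Perron root of one graph. We showed that a layered graph plays a similar role for $k$-contraction. For normal layers, its $k$ leading eigenvalues determine the worst-case margin up to an absolute constant, however many sub-systems there are and whatever their dimensions. For any strongly connected graph, the mixing time and the gap between the first two layers determine the margin for $2$-contraction up to a logarithmic factor.

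Three questions remain open: (1)~the best constant in~\eqref{eq:main} for general $k$ and general layers, which lies between $2$ and~$22$; (2)~a matching converse for non-normal layers and $k\geq3$, where we have only proved sufficient conditions; and (3)~whether the upper bound in~\eqref{eq:mix}, which we obtained from a periodically switched network, also holds when the worst case is restricted to time-invariant linear networks.

\begin{thebibliography}{99}

\bibitem{AD} D.~Aldous and P.~Diaconis, ``Strong uniform times and finite random walks,'' \emph{Adv. Appl. Math.}, vol.~8, pp.~69--97, 1987.

\bibitem{AMIT} D.~Angeli, D.~Martini, G.~Innocenti, and A.~Tesi, ``A small-gain theorem for 2-contraction of nonlinear interconnected systems,'' arXiv:2305.03211.

\bibitem{AY} H.~Araki and S.~Yamagami, ``An inequality for Hilbert--Schmidt norm,'' \emph{Commun. Math. Phys.}, vol.~81, pp.~89--96, 1981.

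\bibitem{AS} M.~Arcak and E.~D. Sontag, ``Diagonal stability of a class of cyclic systems and its connection with the secant criterion,'' \emph{Automatica}, vol.~42, pp.~1531--1537, 2006.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Bordoni} M.~Bordoni, ``Comparaison de spectres d'op\'erateurs de type Schr\"odinger et Dirac,'' \emph{S\'eminaire de th\'eorie spectrale et g\'eom\'etrie}, vol.~14, pp.~69--81, 1995--1996.

\bibitem{Dalin} O.~Dalin, R.~Ofir, E.~Bar~Shalom, A.~Ovseevich, F.~Bullo, and M.~Margaliot, ``Verifying $k$-contraction without computing $k$-compounds,'' arXiv:2209.01046.

\bibitem{GM} S.~Gallot and D.~Meyer, ``D'un r\'esultat hilbertien \`a un principe de comparaison entre spectres. Applications,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~21, pp.~561--591, 1988.

\bibitem{HSU} H.~Hess, R.~Schrader, and D.~A. Uhlenbrock, ``Kato's inequality and the spectral distribution of Laplacians on compact Riemannian manifolds,'' \emph{J. Differential Geom.}, vol.~15, pp.~27--37, 1980.

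\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{Hubner} M.~H\"ubner, ``Explicit computation of the Bures distance for density matrices,'' \emph{Phys. Lett. A}, vol.~163, pp.~239--242, 1992.

\bibitem{LM} M.~Y. Li and J.~S. Muldowney, ``On R.~A. Smith's autonomous convergence theorem,'' \emph{Rocky Mountain J. Math.}, vol.~25, pp.~365--379, 1995.

\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, pp.~683--696, 1998.

\bibitem{Muld} J.~S. Muldowney, ``Compound matrices and ordinary differential equations,'' \emph{Rocky Mountain J. Math.}, vol.~20, pp.~857--872, 1990.

\bibitem{OBM} R.~Ofir, F.~Bullo, and M.~Margaliot, ``A sufficient condition for 2-contraction of a feedback interconnection,'' arXiv:2408.12790.

\bibitem{series} R.~Ofir, M.~Margaliot, Y.~Levron, and J.-J. Slotine, ``A sufficient condition for $k$-contraction of the series connection of two systems,'' \emph{IEEE Trans. Automat. Control}, vol.~67, 2022.

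\bibitem{OOM} R.~Ofir, A.~Ovseevich, and M.~Margaliot, ``Contraction and $k$-contraction in Lurie systems with applications to networked systems,'' arXiv:2212.13440.

\bibitem{OSM} R.~Ofir, J.-J. Slotine, and M.~Margaliot, ``$k$-contraction in a generalized Lurie system,'' arXiv:2309.07514.

\bibitem{RBS} G.~Russo, M.~di~Bernardo, and E.~D. Sontag, ``A contraction approach to the hierarchical analysis and design of networked systems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, pp.~1328--1331, 2013.

\bibitem{Strom} T.~Str\"om, ``On logarithmic norms,'' \emph{SIAM J. Numer. Anal.}, vol.~12, pp.~741--753, 1975.

\bibitem{WKM} C.~Wu, I.~Kanevskiy, and M.~Margaliot, ``$k$-contraction: Theory and applications,'' \emph{Automatica}, vol.~136, 110048, 2022.

\end{thebibliography}

\end{document}
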